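\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Pro}{\mathbb P}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}

\begin{document}

\title{\bf A short proof of the Berry-Esseen bound\\ for random points in a simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
For fixed $1\le q<\infty$, Baci, Kabluchko, Prochno, Sonnleitner, and Th\"ale proved a Berry-Esseen bound of order $\log n/\sqrt n$ for the $\ell_q$-norm of a uniform random point in the centered regular simplex in $\R^n$. Their proof relies on a Berry-Esseen theorem for random spacings. Here the bound is deduced from the classical Berry-Esseen theorem for independent summands by a short convexity argument. A further elementary argument removes the logarithm. Their three limit theorems for the maximum norm of such a point are recovered from a single estimate.
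\end{abstract}

\section{Introduction and main results}

Many geometric functionals of a random point in a convex body have Gaussian fluctuations when the dimension is large. Examples are Klartag's central limit theorem for marginals \cite{K2007} and the limit theorems for norms of random points in $\ell_p^n$-balls \cite{KPT2019}. The latter norms can be written as smooth functions of a few independent variables and sums of independent variables. For the centered simplex, which was studied by Baci, Kabluchko, Prochno, Sonnleitner, and Th\"ale \cite{BKPST}, an obstacle appears: because of the centering, a random normalization sits inside every summand, and the summands need not be smooth. The purpose of this note is to show that convexity removes this obstacle in a few lines.

To fix the setting, let $E,E_1,E_2,\ldots$ be independent exponential random variables with mean one, and put
\[
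\bar E_n:=\frac1n\sum_{i=1}^nE_i,\qquad
Z_n:=\frac1n\Bigl(\frac{E_1}{\bar E_n}-1,\ldots,\frac{E_n}{\bar E_n}-1\Bigr).
\]
The vector $Z_n$ is uniformly distributed on $\conv\{e_1,\ldots,e_n\}-\frac1n(e_1+\dots+e_n)$, where $e_1,\ldots,e_n$ is the standard basis of $\R^n$ (see \cite{Pyke}). For $1\le q<\infty$ let
\[
\mu_q:=\E|E-1|^q,\qquad
\sigma_q^2:=\frac{\mu_{2q}-(q^2+2q+2)\mu_q^2+2(q+1)\mu_q-1}{q^2\mu_q^2},
\]
and consider the standardized norm
\[
T_n:=\sqrt n\;\frac{n^{1-1/q}\|Z_n\|_q\,\mu_q^{-1/q}-1}{\sigma_q}.
\]
We write $\Phi$ for the standard Gaussian distribution function. Our main aim is a short proof of the following result, which is \cite[Theorem A]{BKPST}.

\begin{thmalpha}\label{thm:A}
For every $1\le q<\infty$ there is a constant $c_q>0$ such that
\[
\sup_{x\in\R}\bigl|\Pro[T_n\le x]-\Phi(x)\bigr|\le c_q\frac{\log n}{\sqrt n}\qquad\text{for all }n\ge2.
\]
\end{thmalpha}

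The statement in \cite{BKPST} formally includes $n=1$, which has to be excluded because $\log 1=0$. In Theorem \ref{thm:nolog} we improve the bound to $C_q/\sqrt n$, valid for every $n\in\N$.

The proof in \cite{BKPST} rests on Mirakhmedov's Berry-Esseen theorem for sums of functions of uniform spacings \cite{M2005}, which refines work of Does and Klaassen \cite{DK1984} and handles the dependence by Fourier analysis of a conditioned sum. A separate transfer lemma then takes care of the $q$-th root. The only result quoted in our proof is the one-dimensional Berry-Esseen theorem for i.i.d.\ summands. The idea is that $n^{q-1}\|Z_n\|_q^q$ is the value at $s=1/\bar E_n$ of the convex function
\[
s\longmapsto\frac1n\sum_{i=1}^n|sE_i-1|^q.
\]
Its derivative is monotone. To control the derivative on an interval around $1$, it therefore suffices to control it at the two deterministic endpoints, where it is an average of independent random variables.

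The ingredients have precedents. The closest is \cite[Section 5]{BKPST}, where the same statistic is linearized with Pollard's empirical process method \cite{P1989}; this gives the central limit theorem without a rate. Expansions of the mean absolute deviation about the sample mean, which corresponds to $q=1$, were obtained by Babu and Rao \cite{BR1992}. Using monotonicity to pass from deterministic to random arguments is a classical device, familiar from Bahadur's work on quantiles \cite{B1966}. It is also well known that linearizing a smooth function of sample means leads to the rate $\log n/\sqrt n$; see the introduction of \cite{PM2016}.

For completeness we also prove Theorems B, C, and D of \cite{BKPST}, which concern $q=\infty$. The terms LDP and MDP are explained in Section \ref{sec:ldp}.

\begin{thmalpha}\label{thm:B}
For every $x\in\R$, as $n\to\infty$,
\[
\Pro\bigl[n\|Z_n\|_\infty-(\log n-1)\le x\bigr]\longrightarrow\exp(-e^{-x}).
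\]
\end{thmalpha}

\begin{thmalpha}\label{thm:C}
If $0<s_n\to\infty$ and $s_n/\log n\to0$, then $(n\|Z_n\|_\infty-\log n)/s_n$ obeys an MDP with speed $s_n$ and rate function
\[
\mathbb I(z):=\begin{cases}z&:z\ge0,\\+\infty&:z<0.\end{cases}
\]
\end{thmalpha}

\begin{thmalpha}\label{thm:D}
The random variables $n\|Z_n\|_\infty/\log n$, $n\ge2$, obey an LDP with speed $\log n$ and rate function $z\mapsto\mathbb I(z-1)$.
\end{thmalpha}

In \cite{BKPST} these are derived from results of Devroye \cite{D1981} and of Giuliano and Macci \cite{GM2014}. We keep the comparison with $\max_{i\le n}E_i$ used there for the LDP, and observe that one explicit estimate yields all three theorems.

Section \ref{sec:prelim} contains notation and background, Section \ref{sec:proofs} the proofs of Theorems \ref{thm:A}--\ref{thm:D}. Section \ref{sec:nolog}, which is not needed for these proofs, removes the logarithm from Theorem \ref{thm:A}.

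\section{Preliminaries}\label{sec:prelim}

\subsection{General notation}

For a sequence $X_1,X_2,\ldots$ we abbreviate $\bar X_n:=\frac1n\sum_{i=1}^nX_i$. In Sections \ref{sec:BE} and \ref{sec:nolog}, the constants $C$ and those implicit in $O(\cdot)$ are deterministic and depend only on $q$. Their values may change from line to line.

\subsection{The classical Berry-Esseen theorem}

\begin{lemma}[\textbf{Berry-Esseen} {\cite[Section XVI.5]{Feller}}]\label{lem:BE}
Let $X,X_1,X_2,\ldots$ be i.i.d.\ with variance $v\in(0,\infty)$ and $\rho:=v^{-3/2}\E|X-\E X|^3<\infty$. Then, for all $n\in\N$,
\[
\sup_{x\in\R}\Bigl|\Pro\bigl[\sqrt{n/v}\,(\bar X_n-\E X)\le x\bigr]-\Phi(x)\Bigr|\le\frac{3\rho}{\sqrt n}.
\]
\end{lemma}

Since $2(1-\Phi(t))\le e^{-t^2/2}$ for $t\ge0$, the choice $x=\pm\sqrt{\log n}$ gives
\begin{equation}\label{eq:tail}
\Pro\Bigl[|\bar X_n-\E X|>\sqrt{\frac{v\log n}{n}}\,\Bigr]\le\frac{1+6\rho}{\sqrt n}.
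\end{equation}

\subsection{Large and moderate deviations}\label{sec:ldp}

Let $J:\R\to[0,\infty]$ have compact level sets. Random variables $V_n$ obey a large deviations principle (LDP) with speed $s_n$ and rate function $J$ if
\[
\limsup_{n\to\infty}\frac{\log\Pro[V_n\in F]}{s_n}\le-\inf_FJ
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{\log\Pro[V_n\in U]}{s_n}\ge-\inf_UJ
\]
for all closed $F\subset\R$ and all open $U\subset\R$. On an intermediate scale, as in Theorem \ref{thm:C}, the same property is called a moderate deviations principle (MDP).

\section{The proofs}\label{sec:proofs}

\subsection{Proof of the Berry-Esseen bound}\label{sec:BE}

Fix $1\le q<\infty$. Let $f(x):=|x-1|^q$ and $f'(x):=q|x-1|^{q-1}\sgn(x-1)$, with $f'(1):=0$. Then $f'$ is non-decreasing and $f$ is an indefinite integral of $f'$, also when $q=1$. Put
\[
a:=\E[Ef'(E)],\qquad \xi_i:=f(E_i)-\mu_q-a(E_i-1).
\]
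We first identify the variance of these centered i.i.d.\ random variables.

\begin{lemma}\label{lem:var}
We have $\Var\xi_1=q^2\mu_q^2\sigma_q^2>0$.
\end{lemma}

\begin{proof}
Integration by parts gives $\E u'(E)=\E u(E)-u(0)$ both for $u(x)=xf(x)$ and for $u=f$. The first choice shows that $a=\Cov(E,f(E))$. The second, together with $xf'(x)=qf(x)+f'(x)$, shows that $a=(q+1)\mu_q-1$. Hence
\[
\Var\xi_1=\Var f(E)-a^2=\mu_{2q}-\mu_q^2-\bigl((q+1)\mu_q-1\bigr)^2=q^2\mu_q^2\sigma_q^2.
\]
This is positive because $f$ is not affine on $(0,\infty)$.
\end{proof}

By Lemma \ref{lem:BE}, therefore,
\begin{equation}\label{eq:W}
W_n:=\frac{\sqrt n\,\bar\xi_n}{q\mu_q\sigma_q}\qquad\text{satisfies}\qquad
\sup_{x\in\R}\bigl|\Pro[W_n\le x]-\Phi(x)\bigr|\le\frac C{\sqrt n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:A}]
We compare $T_n$ with $W_n$. The function
\[
D_n(s):=\frac1n\sum_{i=1}^nE_if'(sE_i),\qquad s>0,
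\]
is non-decreasing, and $\frac1n\sum_if(sE_i)$ is an indefinite integral of it. This integral equals $\mu_q+\bar\xi_n+a(\bar E_n-1)$ at $s=1$ and $n^{q-1}\|Z_n\|_q^q$ at $s=1/\bar E_n$. Thus
\begin{equation}\label{eq:identity}
n^{q-1}\|Z_n\|_q^q=\mu_q+\bar\xi_n+r_n,\qquad
r_n:=\int_1^{1/\bar E_n}\bigl(D_n(s)-a\bigr)\,\mathrm ds+a\,\frac{(\bar E_n-1)^2}{\bar E_n}.
\end{equation}

The moments of a summand of $D_n(s)$ are
\[
\E\bigl[(Ef'(sE))^k\bigr]=s^{-k-1}\int_0^\infty\bigl(yf'(y)\bigr)^ke^{-y/s}\,\mathrm dy,\qquad k\in\N,
\]
and these are smooth functions of $s>0$. The variance is positive, since $Ef'(sE)$ takes both signs with positive probability. So, for $s\in[\frac12,2]$, the variance is bounded away from zero, the fourth moment is bounded, and the mean $d(s):=\E[Ef'(sE)]$ satisfies
\begin{equation}\label{eq:lip}
|d(s)-a|\le C|s-1|.
\end{equation}

Choose $K=K(q)$ larger than the variances of $E$, of $\xi_1$, and of all $Ef'(sE)$ with $s\in[\frac12,2]$, and let $\delta:=\sqrt{K\log n/n}$. By enlarging $c_q$ we may assume that $n$ is large, and in particular that $\delta\le\frac14$. Four applications of \eqref{eq:tail} show that the event $A$ on which
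\[
|\bar E_n-1|\le\delta,\qquad|\bar\xi_n|\le\delta,\qquad
|D_n(1\pm2\delta)-d(1\pm2\delta)|\le\delta
\]
has $\Pro[A^c]\le C/\sqrt n$. On $A$, monotonicity and \eqref{eq:lip} give
\[
a-C\delta\le D_n(1-2\delta)\le D_n(s)\le D_n(1+2\delta)\le a+C\delta\qquad\text{whenever }|s-1|\le2\delta.
\]
Since also $|1/\bar E_n-1|\le2\delta$ on $A$, it follows that $r_n=O(\delta^2)$ there. By \eqref{eq:identity} and Taylor's formula, on $A$,
\[
T_n=\frac{\sqrt n}{\sigma_q}\Bigl(\Bigl(1+\frac{\bar\xi_n+r_n}{\mu_q}\Bigr)^{1/q}-1\Bigr)=W_n+O(\sqrt n\,\delta^2).
\]
In other words, $|T_n-W_n|\le\varepsilon:=C\log n/\sqrt n$ on $A$. Hence, for every $x\in\R$,
\[
\Pro[W_n\le x-\varepsilon]-\Pro[A^c]\le\Pro[T_n\le x]\le\Pro[W_n\le x+\varepsilon]+\Pro[A^c].
\]
The theorem follows from \eqref{eq:W} and $|\Phi(x\pm\varepsilon)-\Phi(x)|\le\varepsilon$.
\end{proof}

\subsection{Proof of the non-central limit theorem}

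Theorem \ref{thm:B} is the case $y_n=x$ of the next lemma.

\begin{lemma}\label{lem:max}
If $y_n=O(\log n)$ and $\log n+y_n\to\infty$, then
\[
\Pro\bigl[n\|Z_n\|_\infty-(\log n-1)\le y_n\bigr]=\exp\bigl(-(1+o(1))e^{-y_n}\bigr)+O\bigl(e^{-\sqrt n/6}\bigr).
\]
\end{lemma}

\begin{proof}
Put $t:=\log n+y_n$ and $\varepsilon:=n^{-1/4}$, and let $n$ be so large that $t\ge2$. All coordinates of $nZ_n$ are at least $-1$, so the event in question is $\{\max_{i\le n}E_i\le t\bar E_n\}$. As $\E e^{\lambda E}=(1-\lambda)^{-1}$ for $\lambda<1$, the exponential Markov inequality gives
\[
\eta:=\Pro\bigl[|\bar E_n-1|>\varepsilon\bigr]
\le\bigl((1+\varepsilon)e^{-\varepsilon}\bigr)^n+\bigl((1-\varepsilon)e^{\varepsilon}\bigr)^n
\le2e^{-n\varepsilon^2/6}=2e^{-\sqrt n/6}.
\]
By independence,
\[
\bigl(1-e^{-t(1-\varepsilon)}\bigr)^n-\eta\le\Pro\Bigl[\max_{i\le n}E_i\le t\bar E_n\Bigr]\le\bigl(1-e^{-t(1+\varepsilon)}\bigr)^n+\eta.
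\]
Since $t\to\infty$, $t\varepsilon\to0$, and $ne^{-t}=e^{-y_n}$, both $n$-th powers are of the form $\exp(-(1+o(1))e^{-y_n})$, and so is any number between them.
\end{proof}

\subsection{Proof of the MDP and the LDP}

\begin{proof}[Proof of Theorems \ref{thm:C} and \ref{thm:D}]
Let $s_n\to\infty$ with $s_n\le\log n$ for large $n$, and set $V_n:=(n\|Z_n\|_\infty-\log n)/s_n$. We show that $V_n$ obeys an LDP with speed $s_n$ and rate function $\mathbb I$. This contains Theorem \ref{thm:C}. Theorem \ref{thm:D} follows by taking $s_n=\log n$ and adding $1$ to $V_n$.

Apply Lemma \ref{lem:max} with $y_n=1+xs_n$, where $x>-1$. The error term is smaller than every fixed power of $e^{-s_n}$ for large $n$, so
\begin{equation}\label{eq:tails}
\Pro[V_n>x]=(1+o(1))e^{-1-xs_n}\quad(x>0),\qquad
\frac{\log\Pro[V_n\le x]}{s_n}\to-\infty\quad(-1<x<0).
\end{equation}

Let $F$ be closed. The upper bound is trivial if $\inf_F\mathbb I=0$. Otherwise take any $0<b<\inf_F\mathbb I$. Then $F\subset(-\infty,x]\cup(b,\infty)$ for some $x\in(-1,0)$, and \eqref{eq:tails} gives $\limsup s_n^{-1}\log\Pro[V_n\in F]\le-b$. Now let $b\uparrow\inf_F\mathbb I$.

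Let $U$ be open and let $z\in U$ with $z\ge0$; if there is no such $z$, the lower bound is trivial. The set $U$ contains intervals $(b,b']$ with $z<b<b'$ and $b$ arbitrarily close to $z$. By \eqref{eq:tails}, $\Pro[b<V_n\le b']=(1+o(1))e^{-1-bs_n}$. Hence $\liminf s_n^{-1}\log\Pro[V_n\in U]\ge-z$, as required.
\end{proof}

\section{Removing the logarithm}\label{sec:nolog}

The logarithm in Theorem \ref{thm:A} comes from bounding $|T_n-W_n|$ by a deterministic quantity. It disappears if we use instead a sum of two random bounds, each of which depends on only half of the sample.

\begin{thm}\label{thm:nolog}
For every $1\le q<\infty$ there is a constant $C_q>0$ such that
\[
\sup_{x\in\R}\bigl|\Pro[T_n\le x]-\Phi(x)\bigr|\le\frac{C_q}{\sqrt n}\qquad\text{for all }n\in\N.
\]
\end{thm}

For the $q$-th power of the norm this rate already follows from \cite{M2005}, as noted in \cite{BKPST}. The point here is again that Lemma \ref{lem:BE} suffices. The comparison through a random interval at the end of the proof is that of Chen and Shao \cite{CS2007}. Conditioning on part of the sample is a standard tool for nonlinear statistics, see, e.g., \cite{CJ1978}, and a union bound over blocks like the one below appears in Jirak \cite[Section 8]{J2026}.

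\begin{proof}
Let $n\ge2$ and keep the notation of Section \ref{sec:BE}. Split $\{1,\ldots,n\}$ into sets $I_1,I_2$ with at least $n/3$ elements each. For $j=1,2$ define
\begin{gather*}
G_j(s):=\sum_{i\in I_j}\bigl(E_if'(sE_i)-d(s)\bigr),\qquad w(s):=\sqrt n+n|s-1|,\\
R_j:=1+\frac1n\Bigl(\sum_{i\in I_j}(E_i-1)\Bigr)^2+\frac1n\Bigl(\sum_{i\in I_j}\xi_i\Bigr)^2+\int_{1/2}^2\frac{G_j(s)^4}{w(s)^3}\,\mathrm ds.
\end{gather*}
For $s\in[\frac12,2]$ the summands of $G_j(s)$ are independent and centered with bounded fourth moments, so $\E[G_j(s)^4]\le Cn^2$. Since $\int_\R w(s)^{-3}\,\mathrm ds=n^{-2}$, we obtain $\E R_j\le C$.

Let $B:=\{|\bar E_n-1|\le\frac12\}$, so that $\Pro[B^c]\le4/n$ by Chebyshev's inequality. From \eqref{eq:lip} and $|G_j|\le w+G_j^4/w^3$ we get
\[
n|D_n(s)-a|\le Cw(s)+\frac{G_1(s)^4+G_2(s)^4}{w(s)^3},\qquad s\in[\tfrac12,2].
\]
On $B$, the number $h:=1/\bar E_n-1$ satisfies $1+h\in[\frac12,2]$ and $|h|\le2|\bar E_n-1|$. The integral of $w$ over the interval between $1$ and $1+h$ is $\sqrt n|h|+nh^2/2\le1+nh^2$. Moreover, $n(\bar E_n-1)^2+n\bar\xi_n^2\le2(R_1+R_2)$. So \eqref{eq:identity} yields
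\begin{equation}\label{eq:rem}
n\bar\xi_n^2+n|r_n|\le C(R_1+R_2)\qquad\text{on }B.
\end{equation}

For all $y\ge-1$ we have $|(1+y)^{1/q}-1-y/q|\le C\min\{y^2,|y|\}$. We use this with $y=(\bar\xi_n+r_n)/\mu_q$, taking the first bound in the minimum if $|r_n|\le|\bar\xi_n|$ and the second otherwise. This gives $|T_n-W_n|\le C\sqrt n(\bar\xi_n^2+|r_n|)$. By \eqref{eq:rem} there is thus a constant $L=L(q)$ with
\[
|T_n-W_n|\le\frac{L\max\{R_1,R_2\}}{\sqrt n}\qquad\text{on }B.
\]
If exactly one of the inequalities $T_n\le x$ and $W_n\le x$ holds, then $|W_n-x|\le|T_n-W_n|$. Consequently,
\begin{equation}\label{eq:split}
\bigl|\Pro[T_n\le x]-\Pro[W_n\le x]\bigr|\le\frac4n+\sum_{j=1}^2\Pro\Bigl[|W_n-x|\le\frac{LR_j}{\sqrt n}\Bigr].
\end{equation}
Condition on $(E_i)_{i\in I_j}$. This fixes $R_j$, and the $j$-th event then says that the standardized sum of the $\xi_i$ with $i\notin I_j$ lies in a fixed interval of length at most $CR_j/\sqrt n$. This sum is independent of the conditioning and has at least $n/3$ terms. By Lemma \ref{lem:BE}, the conditional probability is at most $C(R_j+1)/\sqrt n$. As $\E R_j\le C$, the right-hand side of \eqref{eq:split} is at most $C/\sqrt n$, and \eqref{eq:W} completes the proof.
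\end{proof}

\end{document}
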